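# Listing the Conditional Independencies of Causal Models with Hidden Variables in Polynomial Delay: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph with hidden variables can be checked against data through the conditional independence relations (CIs) it implies. Jeong, Ejaz, Tian and Bareinboim showed that it suffices to check the CIs of the c-component local Markov property (C-LMP). Their main theorem states that the algorithm ListCI lists the non-vacuous ones with delay $O(n^2(n+m))$ on a graph with $n$ nodes and $m$ edges. Its proof rests on a general theorem about constrained separators and on several inductions along paths. In this paper, we give a short proof for the same algorithm and the same bound. The key observation is that if a branch of the search contains a solution, then one of at most $n$ explicit c-components is a solution in that branch. This follows from set inclusions alone.

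## 1 Introduction

Conclusions drawn from a causal model are only as reliable as the model itself. A causal graph predicts that certain CIs hold in the observed distribution, and data can refute these predictions (Pearl 1988). Without hidden confounding, one CI per variable implies all the others (Lauritzen et al. 1990). With hidden confounding, the ordered local Markov property of Richardson (2003) plays this role, but its list of CIs can be exponentially long.

Jeong et al. (2025) recast this property as C-LMP, which has one CI for each *ancestral c-component* (AC). Exponentially many of these CIs may be vacuous, so their algorithm ListCI prunes its search. Its analysis turns on one question: *given two nested ACs, does some AC between them yield a non-vacuous CI?*

Their answer passes through $d$-separation. They characterize when a separator exists between two prescribed sets, and then convert a separator back into an AC. We answer the question directly. A non-vacuous CI declares at least one variable $Y$ independent of the target variable. Once $Y$ is guessed, only one AC needs checking: the one generated by $Y$ and the smaller of the two given ACs.

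**Summary of contributions.**

1. We show that at most $n$ candidate ACs decide whether a branch can be pruned (Prop. 1). The proof does not involve $d$-separation.
2. We show that the separation test in ListCI checks exactly these candidates (Lemma 3). This yields the main theorem of Jeong et al. (2025, Thm. 3) with no change to the algorithm (Thm. 1).

Proofs are in Appendix B. The only outside result used for Thm. 1 is that a given $d$-separation can be tested in linear time. Appendix A compares the argument with earlier work. Appendix C, which Thm. 1 does not need, derives the equivalence of C-LMP and the global Markov property from the same tools.

## 2 Preliminaries

**Causal graphs.** A causal graph $\mathcal G$ has a set $\mathbf V$ of $n$ nodes, $m$ directed or bidirected edges, and no directed cycle. The sets $Pa(\mathbf A)$, $An(\mathbf A)$ and $De(\mathbf A)$ of parents, ancestors and descendants all *include $\mathbf A$ itself*. The spouses $Sp(\mathbf A)$ are the nodes joined to a node of $\mathbf A$ by a bidirected edge. A set is *ancestral* if $An(\mathbf A)=\mathbf A$. An ordering $\prec$ is *consistent* if parents precede their children. The set $\mathbf V^{\le X}$ consists of $X$ and its predecessors.

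**$d$-separation.** An interior node of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path is *active* given $\mathbf Z$ if its colliders lie in $An(\mathbf Z)$ and its other interior nodes lie outside $\mathbf Z$. For disjoint sets, $\mathbf X\perp_d\mathbf Y\mid\mathbf Z$ means that no active path joins $\mathbf X$ to $\mathbf Y$. This can be tested in time $O(n+m)$ by replacing each bidirected edge with a new common parent and running Bayes-Ball (Shachter 1998).

**C-components.** Once a variable $X$ is fixed, we work in the subgraph induced by $\mathbf V^{\le X}$, where $X$ has no children. For $X\in\mathbf A\subseteq\mathbf V^{\le X}$, let $c(\mathbf A)$ be the set of nodes reachable from $X$ by bidirected paths inside $\mathbf A$, including $X$. This is the *c-component* of $X$ in $\mathbf A$. The map $c$ is monotone and $c(c(\mathbf A))=c(\mathbf A)$. Hence

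$$c(\mathbf A)\subseteq\mathbf B\subseteq\mathbf A\quad\Longrightarrow\quad c(\mathbf B)=c(\mathbf A).\tag{1}$$

The *boundary* of a set $\mathbf C$ is $\partial\mathbf C=Sp(\mathbf C)\setminus\mathbf C$. A bidirected path can leave $\mathbf C$ only through $\partial\mathbf C$.

## 3 The C-component Local Markov Property

In this section, we recall C-LMP and record the elementary facts about it that the proof needs.

### 3.1 Ancestral C-components

**Definition 1** (AC; Jeong et al. 2025). An *ancestral c-component relative to $X$* is a set $c(\mathbf A)$, where $\mathbf A$ is ancestral and $X\in\mathbf A\subseteq\mathbf V^{\le X}$.

**Definition 2** (C-LMP; Jeong et al. 2025). For each variable $X$ and each AC $\mathbf C$ relative to $X$, C-LMP invokes the CI

$$X\perp\!\!\!\perp W(\mathbf C)\mid Pa(\mathbf C)\setminus\{X\},$$

where

$$W(\mathbf C)=\mathbf V^{\le X}\setminus\big(Pa(\mathbf C)\cup De(Sp(\mathbf C)\setminus Pa(\mathbf C))\big).$$

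Computing $W(\mathbf C)$ in all of $\mathcal G$ gives the same set, since a directed path that ends in $\mathbf V^{\le X}$ lies in $\mathbf V^{\le X}$.

**Example 1.** Let $\mathcal G^1$ have edges $V_1\to V_2$ and $V_1\leftrightarrow X\leftrightarrow V_3\leftrightarrow V_2$, with $V_1\prec V_2\prec V_3\prec X$. The ACs relative to $X$ are $\{X\}$, $\{V_1,X\}$, $\{V_3,X\}$, $\{V_1,V_3,X\}$ and $\mathbf V$. The second gives $X\perp\!\!\!\perp V_2\mid V_1$. The other four have $W=\emptyset$. ∎

### 3.2 Boundary and Uniqueness Properties

**Lemma 1** (Boundary of an AC). *Let $\mathbf C=c(\mathbf A)$, where $\mathbf A$ is ancestral and $X\in\mathbf A\subseteq\mathbf V^{\le X}$. Then:*

- *(a) $c(Pa(\mathbf C))=c(An(\mathbf C))=\mathbf C$.*
- *(b) $\mathbf A$, and hence its subset $An(\mathbf C)$, is disjoint from $De(\partial\mathbf C)$.*
- *(c) $Sp(\mathbf C)\setminus Pa(\mathbf C)=\partial\mathbf C$, so $W(\mathbf C)=\mathbf V^{\le X}\setminus(Pa(\mathbf C)\cup De(\partial\mathbf C))$.*

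Part (a) recovers an AC from its conditioning set. This gives Thm. 2 of Jeong et al. (2025).

**Corollary 1** (Uniqueness). *Distinct ACs relative to $X$ invoke distinct CIs.*

## 4 Listing CIs

A CI with $W(\mathbf C)=\emptyset$ holds in every distribution, so it should not be listed.

**Definition 3** (Admissible AC (AAC); Jeong et al. 2025). If $W(\mathbf C)\ne\emptyset$, the AC $\mathbf C$ is *admissible* and its CI is *non-vacuous*.

For ACs $\mathbf I\subseteq\mathbf R$, the *range* $[\mathbf I,\mathbf R]$ is the collection of ACs $\mathbf C$ with $\mathbf I\subseteq\mathbf C\subseteq\mathbf R$. Its *width* is $|\mathbf R\setminus\mathbf I|$. Algs. 1–3 below are those of Jeong et al. (2025), with their subroutines IsAdmissible and FindSeparator written inline.

> **Algorithm 1.** ListCI$(\mathcal G,\prec)$
>
> 1. For each $X\in\mathbf V$, call ListCIX$\big(X,\ c(An(\{X\})),\ c(\mathbf V^{\le X})\big)$.

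### 4.1 Listing CIs for a Given Variable

ListCIX discards a range that has no AAC. Otherwise, it splits the range according to whether a chosen node belongs to the AC.

> **Algorithm 2.** ListCIX$(X,\mathbf I,\mathbf R)$
>
> 1. If FindAAC$(X,\mathbf I,\mathbf R)=\bot$, return.
> 2. If $\mathbf I=\mathbf R$, output $X\perp\!\!\!\perp W(\mathbf I)\mid Pa(\mathbf I)\setminus\{X\}$ and return.
> 3. Choose any $S\in\mathbf R\cap\partial\mathbf I$.
> 4. Set $\mathbf I'=c(An(\mathbf I\cup\{S\}))$ and $\mathbf R'=c(\mathbf R\setminus De(\{S\}))$.
> 5. Call ListCIX$(X,\mathbf I,\mathbf R')$, then ListCIX$(X,\mathbf I',\mathbf R)$.

**Lemma 2** (Splitting a Range). *Let $\mathbf I\subsetneq\mathbf R$ be ACs. Then $\mathbf R\cap\partial\mathbf I\neq\emptyset$. For every $S$ in this set, $\mathbf I'$ and $\mathbf R'$ belong to $[\mathbf I,\mathbf R]$. Moreover, $[\mathbf I,\mathbf R]$ is the disjoint union of $[\mathbf I,\mathbf R']$ and $[\mathbf I',\mathbf R]$, both of smaller width.*

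### 4.2 Finding an AAC

Admissibility is not monotone. In Ex. 1, the only AAC lies strictly between two inadmissible ACs. However, a *fixed* member $Y$ of $W(\mathbf C)$ survives when $\mathbf C$ is shrunk to the AC generated by $\mathbf I$ and $Y$.

**Definition 4** (Witness). Given ACs $\mathbf I\subseteq\mathbf R$ and a node $Y\prec X$, put

$$\mathbf A_Y=An(\mathbf I\cup\{Y\}),\qquad \mathbf K_Y=c(\mathbf A_Y).$$

We call $Y$ a *witness* for $[\mathbf I,\mathbf R]$ if $\mathbf K_Y\subseteq\mathbf R$ and $Y\notin Pa(\mathbf K_Y)$.

**Proposition 1** (Few Candidates Suffice).

- *(a) If $Y$ is a witness, then $\mathbf K_Y$ is an AAC in $[\mathbf I,\mathbf R]$.*
- *(b) If $\mathbf C\in[\mathbf I,\mathbf R]$, then every $Y\in W(\mathbf C)$ is a witness.*

*In particular, a range contains an AAC if and only if it has a witness.*

**Example 2.** Continuing Ex. 1, take $\mathbf I=\{X\}$ and $\mathbf R=\mathbf V$. Then $\mathbf K_{V_1}=\mathbf K_{V_2}=\{V_1,X\}$ and $\mathbf K_{V_3}=\{V_3,X\}$, so $V_2$ is the only witness. Splitting on $S=V_1$ gives $\mathbf R'=\{V_3,X\}$. Since $\mathbf K_{V_2}\not\subseteq\mathbf R'$, the range $[\mathbf I,\mathbf R']$ has no witness and can be discarded. ∎

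Prop. 1 is already a pruning test that runs in time $O(n(n+m))$. The published procedure is phrased through $d$-separation instead.

> **Algorithm 3.** FindAAC$(X,\mathbf I,\mathbf R)$
>
> 1. If $W(\mathbf I)\ne\emptyset$, return $\mathbf I$.
> 2. For each $Y\in De(Sp(\mathbf I)\setminus Pa(\mathbf I))$:
>    - Set $\mathbf Z_Y=\big(An(\{X,Y\}\cup Pa(\mathbf I))\cap Pa(\mathbf R)\big)\setminus\{X,Y\}$.
>    - If $X\perp_d Y\mid\mathbf Z_Y$, return $c(An(\mathbf I\cup\mathbf Z_Y))$.
> 3. Return $\bot$.

Since $X\in\mathbf I$, we have $\mathbf Z_Y=(\mathbf A_Y\cap Pa(\mathbf R))\setminus\{X,Y\}$. The next lemma shows that the two tests agree.

**Lemma 3** (The Separation Test Detects Witnesses). *A node $Y\prec X$ is a witness for $[\mathbf I,\mathbf R]$ if and only if $X\perp_d Y\mid\mathbf Z_Y$.*

**Lemma 4** (Correctness of FindAAC). *For ACs $\mathbf I\subseteq\mathbf R$, FindAAC returns an AAC in $[\mathbf I,\mathbf R]$ if there is one, and $\bot$ otherwise. It takes time $O(n(n+m))$.*

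Lemmas 2 and 4 give the main theorem.

**Theorem 1** (Correctness of ListCI; Jeong et al. 2025, Thm. 3). *For every causal graph $\mathcal G$ and consistent ordering $\prec$, ListCI outputs each non-vacuous CI invoked by C-LMP exactly once, and outputs nothing else. It takes time $O(n^2(n+m))$ to get from the start, or from any output, to the next output or to termination.*

## 5 Conclusions

We gave a short proof that ListCI is sound and complete and runs with delay $O(n^2(n+m))$ (Thm. 1). Fixing one variable of the CI reduces each pruning decision to at most $n$ c-component computations (Prop. 1). These computations can also replace the $d$-separation tests in the algorithm without changing its output (Lemma 3).

# Appendices

## A Background and Previous Work

### A.1 The Original Proof

The theorem and the algorithms are due to Jeong et al. (2025), whose proof is the only earlier one we know. We keep its outer structure of splitting ranges and pruning those without an AAC. The table shows what changes inside that structure.

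| Step | Jeong et al. (2025) | This paper |
|---|---|---|
| An AAC in the range is detected | General separator-existence lemma, by a three-case induction over colliders | The inclusion $\mathbf K_Y\subseteq\mathbf C$, then Markov blanket separation |
| A successful test yields an AAC | A second three-case induction along a path | An active path is written down for each non-witness |
| $\mathbf R'$ is an AC | Induction along a bidirected path | One use of Eq. (1) |
| Each CI has a unique AC | Bijections among ACs, Markov blankets and maximal ancestral sets | One use of Eq. (1) |

Both proofs use Markov blanket separation (Prop. B.1 below). The saving in the first two rows comes from never having to reason about an arbitrary separator.

### A.2 Related Work

Parts (b) and (c) of Lemma 1 are essentially contained in the description of maximal ancestral sets by Richardson (2003, Lemma 5). Prop. B.1 is the standard separation property of his Markov blankets. We prove both from the definitions.

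The separator-existence lemma that we avoid appears for ancestral graphs in van der Zander et al. (2019, Lemma 1). Backtracking guided by an existence test is a classical route to polynomial delay (Read and Tarjan 1975; Takata 2010).

The closest precedent for Def. 4 is in Hu and Evans (2020, Lemma 3.7 and Prop. 3.3). They decide whether two nodes can be separated by computing a c-component among their ancestors, a form of the inducing-path criterion of Verma and Pearl (1990). For the range of all ACs, our witness condition is their non-adjacency test. Prop. 1 shows that a condition of this kind decides, for an arbitrary range, whether it contains an AAC.

## B Proofs

### B.1 Section 3 Proofs

**Proof of Lemma 1.**

(a) Since $\mathbf A$ is ancestral, $\mathbf C\subseteq Pa(\mathbf C)\subseteq An(\mathbf C)\subseteq\mathbf A$. Apply Eq. (1).

(b) Every spouse of $\mathbf C$ in $\mathbf A$ belongs to $\mathbf C$, so $\mathbf A$ avoids $\partial\mathbf C$. Being ancestral, it also avoids $De(\partial\mathbf C)$.

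(c) The set $Pa(\mathbf C)$ contains $\mathbf C$ and, by (b), avoids $\partial\mathbf C$. ∎

**Proof of Corollary 1.** If the CI of $\mathbf C$ has conditioning set $\mathbf Z$, then $\mathbf C=c(\mathbf Z\cup\{X\})$ by Lemma 1(a). ∎

### B.2 Section 4 Proofs

**Proof of Lemma 2.** A bidirected path in $\mathbf R$ from $X$ to a node outside $\mathbf I$ meets $\partial\mathbf I$, so $S$ exists.

The set $\mathbf I'$ is an AC by definition. Since $\mathbf I\cup\{S\}$ is connected by bidirected edges,

$$\mathbf I\cup\{S\}\subseteq\mathbf I'\subseteq c(An(\mathbf R))=\mathbf R.$$

The set $\mathbf B=An(\mathbf R)\setminus De(\{S\})$ is ancestral, and it contains $\mathbf I$ by Lemma 1(b). As $c(\mathbf B)\subseteq c(An(\mathbf R))=\mathbf R$, we have $c(\mathbf B)\subseteq\mathbf R\setminus De(\{S\})\subseteq\mathbf B$. By Eq. (1), $\mathbf R'=c(\mathbf B)$. So $\mathbf R'$ is an AC, and

$$\mathbf I\subseteq\mathbf R'\subseteq\mathbf R\setminus\{S\}.$$

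The two displays show that the new ranges lie in $[\mathbf I,\mathbf R]$, are disjoint, and have smaller width.

Finally, let $\mathbf C\in[\mathbf I,\mathbf R]$. If $S\in\mathbf C$, then $\mathbf I'\subseteq c(An(\mathbf C))=\mathbf C$. Otherwise $S\in\partial\mathbf C$, so $\mathbf C\subseteq\mathbf R\setminus De(\{S\})$ by Lemma 1(b), and $\mathbf C=c(\mathbf C)\subseteq\mathbf R'$. ∎

**Proof of Proposition 1.**

(a) The set $\mathbf K_Y$ is an AC with $\mathbf I=c(\mathbf I)\subseteq\mathbf K_Y\subseteq\mathbf R$. Since $Y\in\mathbf A_Y$, Lemma 1(b) gives $Y\notin De(\partial\mathbf K_Y)$. Also $Y\notin Pa(\mathbf K_Y)$, so $Y\in W(\mathbf K_Y)$ by Lemma 1(c).

(b) By Lemma 1(b,c), the set $\mathbf I\cup\{Y\}$ avoids $De(\partial\mathbf C)$. Hence $\mathbf A_Y$ avoids $\partial\mathbf C$, and no bidirected path from $X$ inside $\mathbf A_Y$ can leave $\mathbf C$. Thus $\mathbf K_Y\subseteq\mathbf C\subseteq\mathbf R$. Since $Y\notin Pa(\mathbf C)$, also $Y\notin Pa(\mathbf K_Y)$. ∎

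**Proposition B.1** (Markov Blanket Separation). *Let $\mathbf A$ be ancestral with $X\in\mathbf A\subseteq\mathbf V^{\le X}$, and let*

$$Pa(c(\mathbf A))\setminus\{X\}\subseteq\mathbf Z\subseteq\mathbf A\setminus\{X\}.$$

*For every $Y\in\mathbf A\setminus(\mathbf Z\cup\{X\})$, we have $X\perp_d Y\mid\mathbf Z$ in $\mathcal G$, and hence in the subgraph on $\mathbf V^{\le X}$.*

**Proof.** Suppose an active path joins $X$ to $Y$. Each of its nodes is an ancestor of an endpoint or of a collider, and its colliders lie in $An(\mathbf Z)$. So the path lies in $\mathbf A$, where $X$ has no children.

Let $V$ be the first node after $X$ that is not a collider, possibly $Y$ itself. The path begins $X\leftrightarrow\cdots\leftrightarrow U$, possibly with $U=X$, followed by $U\leftarrow V$ or $U\leftrightarrow V$. In either case $V\in Pa(c(\mathbf A))\setminus\{X\}\subseteq\mathbf Z$. Therefore $V\neq Y$, and $V$ blocks the path, a contradiction. ∎

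**Proof of Lemma 3.** If $Y$ is a witness, then $Pa(\mathbf K_Y)$ lies in $\mathbf A_Y\cap Pa(\mathbf R)$ and omits $Y$. So $Pa(\mathbf K_Y)\setminus\{X\}\subseteq\mathbf Z_Y$, and Prop. B.1 with $\mathbf A=\mathbf A_Y$ gives the separation.

Now suppose $Y$ is not a witness. Put $\mathbf L=c(\mathbf A_Y\cap\mathbf R)$, so that $\mathbf L\subseteq\mathbf K_Y\cap\mathbf R$ and $\mathbf L\setminus\{X,Y\}\subseteq\mathbf Z_Y$. We exhibit an active path.

*Case 1: $Y\in Pa(\mathbf L)$.* If $Y\in\mathbf L$, take a bidirected path in $\mathbf L$ from $X$ to $Y$. Otherwise, take one from $X$ to a child of $Y$ and append the edge from $Y$. Every interior node is a collider in $\mathbf Z_Y$, so the path is active.

*Case 2: $Y\notin Pa(\mathbf L)$.* Then $\mathbf L\ne\mathbf K_Y$, or $Y$ would be a witness. So there is a node $S\in\mathbf K_Y\cap\partial\mathbf L$. If $S$ were in $\mathbf R$, it would belong to $\mathbf L$. Hence $S\in\partial\mathbf R$.

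By Lemma 1(b), $De(\{S\})$ avoids $An(\mathbf R)$, which contains $An(\mathbf I)$, $\mathbf L$ and $\mathbf Z_Y$. In particular $S\in\mathbf A_Y\setminus An(\mathbf I)$, so $S$ is an ancestor of $Y$, possibly $Y$ itself. We obtain a path

$$\underbrace{X\leftrightarrow\cdots\leftrightarrow U}_{\text{in }\mathbf L}\ \leftrightarrow\ \underbrace{S\to\cdots\to Y}_{\text{outside }An(\mathbf R)}.$$

Its interior nodes in $\mathbf L$ are colliders in $\mathbf Z_Y$. Its other interior nodes are non-colliders outside $\mathbf Z_Y$. So the path is active. ∎

**Proof of Lemma 4.** If $W(\mathbf I)\ne\emptyset$, the answer $\mathbf I$ is correct. Otherwise, Lemma 1(b,c) shows that the loop ranges over

$$De(\partial\mathbf I)=\mathbf V^{\le X}\setminus Pa(\mathbf I).$$

This set contains every witness $Y$, because $Pa(\mathbf I)\subseteq Pa(\mathbf K_Y)$. By Lemma 3 and Prop. 1, the procedure returns $\bot$ exactly when the range has no AAC.

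If the loop stops at a witness $Y$, then $\mathbf K_Y\subseteq\mathbf I\cup\mathbf Z_Y\subseteq An(\mathbf I\cup\mathbf Z_Y)\subseteq\mathbf A_Y$. By Eq. (1), the returned set is $\mathbf K_Y$, which is an AAC in the range by Prop. 1(a).

Line 1 and each of the at most $n$ iterations use a constant number of linear-time graph searches. ∎

**Proof of Theorem 1.**

*Correctness.* We show by induction on the width that ListCIX outputs the CI of each AAC in $[\mathbf I,\mathbf R]$ once, and nothing else. If the range has no AAC, the call returns at line 1 by Lemma 4. If it has one and $\mathbf I=\mathbf R$, line 2 outputs its CI. Otherwise, the claim follows from Lemma 2 and the induction hypothesis.

Every ancestral $\mathbf A$ in Def. 1 lies between the ancestral sets $An(\{X\})$ and $\mathbf V^{\le X}$. By monotonicity of $c$, the top-level range contains every AC relative to $X$. By Cor. 1, no CI is repeated.

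*Running time.* Apart from its recursive calls, a call of ListCIX takes time $O(n(n+m))$ by Lemma 4. Widths are less than $n$ and strictly decrease, so the stack holds at most $n$ such calls.

Say that a call is *live* if its range contains an AAC. A live call cannot return before an output occurs within it, and no other call recurses.

Consider any stretch of the execution that contains no output. Every live call running in it is on the stack at its start or at its end, so there are at most $2n$ of them. Every other call in it is one of their at most $4n$ children or one of the $n$ top-level calls. The stretch therefore involves at most $7n$ calls and takes time $O(n^2(n+m))$. ∎

## C Further Results

A distribution satisfies the *global Markov property* (GMP) if $\mathbf X\perp_d\mathbf Y\mid\mathbf Z$ always implies $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$. For completeness, we show that the CIs listed by ListCI imply all those of GMP. The argument is a condensed form of the one in Lauritzen et al. (1990) and Richardson (2003), and we claim no new idea in it. It uses the standard rules of symmetry, decomposition, weak union and contraction, which hold in every distribution (Pearl 1988).

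**Theorem C.1** (Equivalence of C-LMP and GMP; Jeong et al. 2025, Thm. 1). *For any causal graph and consistent ordering, GMP and C-LMP hold for the same distributions.*

**Proof.** (GMP $\Rightarrow$ C-LMP) Let $\mathbf C$ be an AC. The set $\mathbf A=\mathbf V^{\le X}\setminus De(\partial\mathbf C)$ is ancestral, contains $Pa(\mathbf C)$ by Lemma 1(b), and avoids $\partial\mathbf C$. So $c(\mathbf A)=\mathbf C$, and Prop. B.1 gives $X\perp_d W(\mathbf C)\mid Pa(\mathbf C)\setminus\{X\}$.

(C-LMP $\Rightarrow$ GMP) Let $\mathbf X\perp_d\mathbf Y\mid\mathbf Z$ and $\mathbf A=An(\mathbf X\cup\mathbf Y\cup\mathbf Z)$. Call a walk inside $\mathbf A$ *free* if nodes of $\mathbf Z$ occur on it only as colliders.

*Step 1: No free walk joins $\mathbf X$ to $\mathbf Y$.* Otherwise, choose one with the fewest collider occurrences and, subject to that, the least length.

Suppose a node $V$ occurs twice, and delete the portion between the two occurrences. If $V\in\mathbf Z$, the merged occurrence is still a collider, so the walk stays free. If the merged occurrence is a collider and neither old one was, the deleted portion had the form $V\to\cdots\leftarrow V$ and so contained a collider. The new walk is thus shorter and has no more colliders, a contradiction.

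So the walk is a path. Since it is blocked, it has a collider $V\notin An(\mathbf Z)$. A directed path avoiding $\mathbf Z$ leads from $V$ to $\mathbf X\cup\mathbf Y$, say to $\mathbf Y$. Substituting it for the part after $V$ gives a free walk with fewer colliders, again a contradiction.

*Step 2: Induction along the ordering.* Let $\mathbf X'\supseteq\mathbf X$ be the set of nodes reached from $\mathbf X$ by free walks, and let $\mathbf Y'=\mathbf A\setminus(\mathbf X'\cup\mathbf Z)$. Step 1 gives $\mathbf Y\subseteq\mathbf Y'$. Free walks concatenate, so none joins $\mathbf X'$ to $\mathbf Y'$. We prove that every initial segment $\mathbf B$ of $\mathbf A$ under $\prec$ satisfies

$$\mathbf X'\cap\mathbf B\ \perp\!\!\!\perp\ \mathbf Y'\cap\mathbf B\ \mid\ \mathbf Z\cap\mathbf B.\tag{2}$$

The theorem then follows from the case $\mathbf B=\mathbf A$ by decomposition.

The case $\mathbf B=\emptyset$ is trivial. Otherwise, let $V$ be the last node of the ancestral set $\mathbf B$, and let $\mathbf C$ be its c-component in $\mathbf B$. Lemma 1, with $V$ in the role of $X$, gives $\mathbf B\setminus Pa(\mathbf C)\subseteq W(\mathbf C)$. So C-LMP implies

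$$V\perp\!\!\!\perp\mathbf B\setminus Pa(\mathbf C)\mid Pa(\mathbf C)\setminus\{V\}.$$

Any two nodes of $Pa(\mathbf C)$ are joined by a walk through $\mathbf C$ whose interior occurrences are all colliders. Hence $Pa(\mathbf C)$ cannot meet both $\mathbf X'$ and $\mathbf Y'$. By symmetry, assume it avoids $\mathbf Y'$. In particular, $V\notin\mathbf Y'$.

Write $\mathbf X_0,\mathbf Y_0,\mathbf Z_0$ for the intersections of $\mathbf X',\mathbf Y',\mathbf Z$ with $\mathbf B\setminus\{V\}$. Weak union gives $V\perp\!\!\!\perp\mathbf Y_0\mid\mathbf X_0\cup\mathbf Z_0$, and the induction hypothesis gives $\mathbf X_0\perp\!\!\!\perp\mathbf Y_0\mid\mathbf Z_0$. By contraction,

$$\mathbf X_0\cup\{V\}\perp\!\!\!\perp\mathbf Y_0\mid\mathbf Z_0.$$

This is Eq. (2) if $V\in\mathbf X'$. If $V\in\mathbf Z$, Eq. (2) follows by weak union. ∎
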